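# Learning Born Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix product state Born machine is a generative model for strings in which each probability is the squared modulus of an amplitude computed by multiplying $D\times D$ matrices. These models are trained by nonconvex heuristics. Spectral methods come with guarantees, but they discard the phases and return a hypothesis of dimension $D^2$ that need not be a probability distribution.

We give the first polynomial-time algorithm that learns Born machines *properly* from classical samples, in a smoothed setting. It runs in polynomial time over every alphabet, including bits, when one matrix per site is well conditioned and the others receive a perturbation of small constant size. For alphabets of size at least $D^{\Omega(1)}+\Omega(\log n)$, where $n$ is the string length, it runs in polynomial time on inverse-polynomial perturbations of arbitrary machines.

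The algorithm also recovers the complex amplitudes, up to ambiguities that every Born machine has. A smoothed matrix product state can therefore be reconstructed, up to those ambiguities, from measurements in a single product basis.

## 1 Introduction

One way to make a probabilistic model nonnegative is to square it. Applied to matrix product states, also known as tensor trains, this gives the *Born machine* [HWF+18]. Like a hidden Markov model, it supports exact sampling, marginalization and likelihood evaluation. Its amplitudes can also cancel, which can make it far more compact [GSP+19, LSM+24].

A Born machine on strings of length $n$ has a matrix $A_{t,x}\in\mathbb C^{D\times D}$ for each position $t$ and symbol $x$. It generates $x_1\cdots x_n$ with probability proportional to
$$|u^*A_{n,x_n}\cdots A_{1,x_1}v|^2 .$$
The number $D$ is the *bond dimension*. A *proper* learner receives independent samples and must return a Born machine of the same bond dimension that is close in total variation.

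In practice this is attempted by local optimization of the likelihood, which can get stuck [TKY25]. The difficulty is that samples show only moduli, while the low-rank structure is in the amplitudes. This paper addresses the following question.

> *Can a Born machine be properly learned from its samples in polynomial time?*

**The realization problem.** The probabilities of a Born machine are computed by a weighted automaton with $D^2$ states. Spectral algorithms learn this automaton when certain matrices of marginals are well conditioned [HKZ12, FGL+23]. Their output is expressed in an unknown basis and can assign negative values to strings. Even testing such a representation for nonnegativity is NP-hard [KGE14]. Monràs and Winter [MW16] formulated the task of converting a linear representation into a quantum one as the *completely positive realization problem*. A proper learner built on spectral methods has to solve a noisy version of this problem efficiently.

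### 1.1 Our Contributions

Some assumption is needed, because the noisy parity distribution is a Born machine with $D=2$ and unitary matrices. To see this, take $A_{t,x}=\mathrm{diag}(1,(-1)^{s_tx})$, as in the analogous observation for hidden Markov models [MR06]. We therefore use smoothed analysis. Below, $m$ is the alphabet size, and $n\ge C(1+\log_m D)$ for an absolute constant $C$.

**Proper learning over any alphabet.**

**Theorem 1.1** (Informal, see Theorem 9.1). *Fix a constant $\rho>0$. Take any machine whose matrices have norm at most one and whose matrices $A_{t,0}$ have least singular value at least $\rho$. Add Gaussian noise of operator norm about $\rho$ to the other matrices. The resulting machine is properly learnable to error $\varepsilon$ with $\mathrm{poly}(n,m,D,1/\varepsilon)$ samples and time, for every $m\ge2$.*

**Theorem 1.2** (Informal, see Corollary 9.2). *An inverse-polynomial Gaussian perturbation of an arbitrary machine is properly learnable in polynomial time if $m\ge D^{\Omega(1)}+\Omega(\log n)$, and in quasi-polynomial time for every $m\ge 2$.*

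We know of no earlier polynomial-time proper learner that handles amplitudes with unknown phases, even for random machines.

**Recovering the amplitudes.** The distribution does not change if the amplitudes are conjugated or multiplied by single-site phases. One can also change the phases on the first and last $\lfloor\log_mD\rfloor+1$ sites arbitrarily without raising the bond dimension. In both theorems, the algorithm recovers the amplitude vector to Euclidean error $\varepsilon$ up to these operations.

**Scope.** We treat complex amplitudes, perturbed independently at each site. Real, translation-invariant and locally purified models are not covered. The exponents are absolute constants for fixed $\rho$ in Theorem 1.1, and we have not optimized them.

## 2 Generative Model and Inverse Problem

Let $\Sigma=\{0,\dots,m-1\}$ and $m,D\ge2$. Put $N=D^2$ and $h=\lfloor\log_mD\rfloor+1$, so that $m^{h-1}\le D<m^h$. A *Ginibre matrix* is a $D\times D$ matrix with independent $\mathcal{CN}(0,1/D)$ entries. Its operator norm is typically about $2$.

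**Definition 2.1** (Born machine). A Born machine of bond dimension $D$ consists of nonzero $u,v\in\mathbb C^D$ and matrices $A_{t,x}\in\mathbb C^{D\times D}$ for $t\in[n]$ and $x\in\Sigma$. Its *amplitude* is $\psi(x)=u^*A_{n,x_n}\cdots A_{1,x_1}v$, and its distribution is $|\psi(x)|^2/\|\psi\|_2^2$.

**Definition 2.2** (Smoothed machines). Let $0<\rho\le1/2$. Fix $u,v$ and base matrices with $\|A^\circ_{t,x}\|\le1$, and let $G_{t,x}$ be independent Ginibre matrices.

- The machine is *$\rho$-fully-smoothed* if $A_{t,x}=A^\circ_{t,x}+\rho G_{t,x}$ for all $t,x$.
- It is *$\rho$-smoothed nonsingular* if this holds for $x\ne0$, while $A_{t,0}=A^\circ_{t,0}$ has least singular value at least $\rho$.

**Definition 2.3** (Amplitude distance). A function on $\Sigma^n$ is an *admissible phase* if it has the form
$$\theta(x)=\theta_L(x_1,\dots,x_h)\,\theta_R(x_{n-h+1},\dots,x_n)\prod_t\theta_t(x_t),$$
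with all factors of modulus one. For unit vectors, $d(\hat\psi,\psi)$ is the minimum of $\|\hat\psi-\theta\psi\|_2$ and $\|\hat\psi-\theta\bar\psi\|_2$ over admissible $\theta$.

If $n\ge 2h$ and $\psi$ has bond dimension $D$, then so do $\theta\psi$ and $\theta\bar\psi$, because a $D$-dimensional state can memorize $h-1$ symbols. They generate the same distribution, so samples cannot tell them apart. By Cauchy–Schwarz, the total variation distance between $|\hat\psi|^2$ and $|\psi|^2$ is at most $d(\hat\psi,\psi)$.

### 2.1 Inverse Problem

Write $\Phi_A(X)=AXA^*$ and $\mathsf T(X)=X^\top$. As a matrix, $\Phi_A$ is the Kronecker product $A\otimes\bar A$.

**Definition 2.4** (Kronecker similarity). Let $S:\mathbb C^{D\times D}\to\mathbb C^N$ be an unknown invertible linear map, and let $M,M'\in\mathbb C^{D\times D}$ be unknown. We are given approximations of
$$B=S\Phi_MS^{-1}\qquad\text{and}\qquad B'=S\Phi_{M'}S^{-1}.$$
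The goal is to approximate $\alpha S\Phi_J\mathsf T^e$ for some invertible $J$, some $|\alpha|=1$ and some $e\in\{0,1\}$.

**Definition 2.5** (Nondegenerate pair). The pair $(M,M')$ is *$\kappa$-nondegenerate* if $M=\sum_i\lambda_iq_iw_i^*$ with $\|q_i\|=1$ and $w_i^*q_j=\delta_{ij}$, and the following hold.

1. $\|M\|,\|M'\|,\|w_i\|\le\kappa$.
2. Any two monomials $\lambda_i\lambda_j\bar\lambda_k\bar\lambda_l$ that are formally distinct have values at least $1/\kappa$ apart.
3. $|w_i^*M'q_j|\ge1/\kappa$ for all $i,j$.

## 3 Technical Overview

**A hidden basis at every bond.** Marginals on short windows determine the operators $S_t\Phi_{A_{t,x}}S_{t-1}^{-1}$, where each $S_t$ is an unknown $D^2\times D^2$ change of basis. We must reduce this ambiguity to a $D\times D$ change of basis. Going backward along symbol $0$ and forward along symbol $1$ gives a *loop* $S_t\Phi_MS_t^{-1}$ at bond $t$. The next site gives a second loop. Together they form an instance of Kronecker similarity.

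**Finding the Kronecker structure.** The first loop has eigenvalues $\lambda_i\bar\lambda_j$. Multiplicative relations among them reveal the labels $(i,j)$ up to one transposition. This determines $S_t$ up to a scalar on each eigenvector. The second loop maps the top eigenvector to the image of a rank-one matrix with no small coordinates, and the spectral components of that image have mutually consistent scalars.

**Conditioning over small alphabets.** The main analytic task is to show that the states reached within a window robustly span all Hermitian matrices. Over bits the window needs $\Omega(\log D)$ sites. Losing a factor $\mathrm{poly}(D)$ per site would therefore give only a quasi-polynomial bound. Each site also supplies only $O(D^2)$ random variables, although it acts on a space of dimension $D^2$.

We write the noise as $(zG'+\bar zG'')/\sqrt2$ with $z$ uniform on the unit circle. A minor of $\Phi_A$ becomes a Laurent polynomial in $z$. Its leading coefficient is a multiple of a minor of $X\mapsto G'XG''^*$, which is free of the base matrix and has two independent factors. This yields anti-concentration with no dependence on $D$. A determinant potential then shows that, if $k$ is the dimension spanned so far, the ratio $k/(N-k)$ tends to grow by a factor $1+\Omega(m)$ per site.

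**The ends of the chain.** Near the ends there are too few prefixes for the spectral method. There we recover state vectors up to phase. We then use the fact that a linear map is determined up to a scalar by its action on $D+1$ lines in general position.

**Roadmap.** Sections 4 and 5 cover related work and preliminaries. Section 6 reduces learning to Kronecker similarity under deterministic conditions, and Section 7 solves that problem. Section 8 verifies the conditions for smoothed machines. Section 9 deduces the main theorems.

## 4 Related Work

**Born machines and quantum Markov models.** Han et al. [HWF+18] proposed matrix product states as generative models. Their expressive power is studied in [GSP+19, LSM+24]. The training methods of [HWF+18, SGB18] are local searches. Bailly [Bai11] and Bradley, Stoudenmire and Terilla [BST20] work with square roots of empirical frequencies, which amounts to giving all amplitudes the same phase.

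**Improper learning.** Spectral and sketching methods [HKZ12, HHL+23, FGL+23] return a linear representation, with guarantees that depend on a least singular value. Section 6.1 is the standard step of [HKZ12]. Our contributions are the conversion of its output into a Born machine and the bound on that singular value.

**Hidden Markov models.** Mossel and Roch [MR06] learn nonsingular hidden Markov models. When states outnumber symbols, logarithmic windows suffice for generic identifiability [HGKD16]. Quantitative bounds are known under further assumptions [SKLV17, BCPV19]. These analyses do not apply to transition operators constrained to be Kronecker products.

**Tomography.** Matrix product states can be learned from quantum copies [CPF+10], and [CC26] gives a proper agnostic learner in that model. Those algorithms choose their measurements. Ours sees outcomes in one fixed basis.

**Hidden Kronecker structure.** Recognizing a tensor product in an unknown basis is a classical problem for matrix groups over finite fields [LO97]. Labelling eigenvectors through products of eigenvalues is a technique from that literature [MOS08], and Section 7 gives a numerically stable complex version. Chen, Li, Li and Zhang [CLLZ22] prove that a hidden rotation of a tensor space is a Kronecker power, in the setting of polynomial transformations of Gaussians. They fix the gauge by diagonalizing one matrix with separated eigenvalues and normalizing a row of a second. Section 7 uses the same device.

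## 5 Preliminaries

Let $\mathcal H$ be the $N$-dimensional real space of Hermitian $D\times D$ matrices with the Frobenius inner product. Real-linear maps on $\mathcal H$ are extended complex-linearly to $\mathbb C^{D\times D}$. We write $E_{ij}$ for the matrix units, $s_1\ge s_2\ge\cdots$ for singular values, and $P_F$ for the orthogonal projection onto $F$. The singular values of $\Phi_A$ are the products $s_i(A)s_j(A)$. Constants $c,C$, and those hidden in $O(\cdot)$, are absolute.

**Fact 5.1.** *Let $G$ be $d\times d'$, where $d'\le d\le D$, with independent $\mathcal{CN}(0,1/D)$ entries. For any fixed $M$,*
$$\Pr[\|G\|>3+t]\le e^{-Dt^2},\qquad \Pr[s_{\min}(M+\rho G)\le\epsilon]\le D^3\epsilon^2/\rho^2 .$$

The first bound is Gaussian concentration. The second follows by bounding the distance from each column to the span of the others.

**Fact 5.2.** *If $P$ projects onto the orthogonal complement of the range of $B$, then*
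$$s_{\min}([B\ C])\ge \frac{s_{\min}(B)\,s_{\min}(PC)}{3\|[B\ C]\|}.$$

Here $s_{\min}(M)=\min_{\|c\|=1}\|Mc\|$. The fact follows by inverting a block triangular matrix.

**Fact 5.3** (Rank-one extraction). *Suppose $\|Z-\alpha yy^*\|\le\eta$ with $|\alpha|=1$. The top left singular vector of $Z$, scaled by $\sqrt{s_1(Z)}$, is within $O(\sqrt\eta)$ of $y$ up to phase.*

If $\|y\|^2\le4\eta$, both vectors have norm $O(\sqrt\eta)$. Otherwise this is Wedin's theorem.

**Theorem 5.4** ([BKMS21, Theorem 1.5], rescaled). *Let $M_0$ be fixed and $G$ Ginibre. Write $M_0+\rho G=\sum_i\lambda_iq_iw_i^*$ as in Definition 2.5. For every open $\Omega\subset\mathbb C$,*
$$\mathbb E\sum_{\lambda_i\in\Omega}\|w_i\|^2\le \frac{D^2\,\mathrm{area}(\Omega)}{\pi\rho^2}.$$

**Approximation shorthand.** Sections 6 and 7 involve a parameter $\kappa$ and an input error $\eta\le\kappa^{-C}$, with $C$ sufficiently large. A matrix is *well conditioned* if its singular values lie in $[\kappa^{-O(1)},\kappa^{O(1)}]$. We write $A\approx B$ if $\|A-B\|\le\kappa^{O(1)}\eta^{\Omega(1)}$.

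This relation survives a constant number of multiplications by matrices of norm $\kappa^{O(1)}$, pseudoinversions of well-conditioned matrices, and uses of Fact 5.3. We treat longer products explicitly. Singular value decompositions and eigendecompositions are computed to inverse-polynomial accuracy in polynomial time (see [BGKS23]).

## 6 From Samples to a Born Machine

For a word $p$ occupying an interval of sites, let $A_p$ be the corresponding product of matrices. Put $v_p=A_pv$ for a prefix $p$ and $u_f=A_f^*u$ for a suffix $f$. Define
$$X_t=\sum_{p\text{ on }[1,t]}v_pv_p^*,\qquad Y_t=\sum_{f\text{ on }[t+1,n]}u_fu_f^* .$$
Then $\mathrm{tr}(X_tY_t)=\|\psi\|_2^2$ for every $t$. For a window length $\ell$, define two linear maps.

- $R_t:\mathbb R^{\Sigma^\ell}\to\mathcal H$ has columns $A_pX_{t-\ell}A_p^*$, for words $p$ on $[t-\ell+1,t]$.
- $L_t:\mathcal H\to\mathbb R^{\Sigma^\ell}$ has rows $A_f^*Y_{t+\ell}A_f$, for words $f$ on $[t+1,t+\ell]$.

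The columns of $R_t$ are positive semidefinite and sum to $X_t$. Hence $y^*X_ty=\|R_t^\top(yy^*)\|_1$. The same holds for $L_t$ and $Y_t$, so
$$\lambda_{\min}(X_t)\ge s_N(R_t),\quad \|R_t\|\le\mathrm{tr}X_t,\quad \lambda_{\min}(Y_t)\ge s_N(L_t),\quad\|L_t\|\le\mathrm{tr}Y_t. \tag{1}$$

Fix a set $\mathcal P\subseteq\Sigma^h$ of $D+1$ words that contains every word ending in $0$.

**Assumption 6.1.** We have $\|\psi\|_2=1$, $\ell\ge h$, $n\ge2\ell+2$ and $\kappa\ge nDm^\ell$, and the following hold.

1. *(Scaling)* $\|A_p\|\le\kappa$ for every word of length at most $\ell+1$. If such a word has length one or consists of zeros, then also $\|A_p^{-1}\|\le\kappa$.
2. *(Windows)* For $\ell\le t\le n-\ell$, both $R_t$ and $L_t$ have $N$ singular values in $[1/\kappa,\kappa]$.
3. *(Loops)* For $\ell<t<n-\ell$, the pair $(A_{t,1}A_{t,0}^{-1},\,A_{t+1,0}^{-1}A_{t+1,1})$ is $\kappa$-nondegenerate.
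4. *(Frames)* Any $D$ of the vectors $v_p$, $p\in\mathcal P$, form a matrix with singular values in $[1/\kappa,\kappa]$. The same holds for the vectors $u_f$, where $f$ ranges over the reversals of words in $\mathcal P$.

**Theorem 6.2.** *Under Assumption 6.1, there is an algorithm using $\mathrm{poly}(\kappa,1/\varepsilon)$ samples and time that, with probability $0.99$, outputs a Born machine of bond dimension $D$ with $d(\hat\psi,\psi)\le\varepsilon$.*

The rest of this section describes the algorithm and proves the theorem. Put $t_0=\ell+1$ and $t_1=n-\ell-1$.

### 6.1 The Spectral Step

Let $H_t$ be the table of joint probabilities of the $\ell$ symbols after bond $t$ (rows) and the $\ell$ symbols before it (columns). Let $H_{t,x}$ be the analogous table for the $\ell$ symbols on either side of site $t$, jointly with the event $x_t=x$. Then
$$H_t=L_tR_t\quad(\ell\le t\le n-\ell),\qquad H_{t,x}=L_t\Phi_{A_{t,x}}R_{t-1}\quad(\ell<t\le n-\ell).$$
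An empirical distribution from $T$ samples has expected squared Euclidean error at most $1/T$. So with $T=200n/\eta^2$, all empirical tables $\hat H$ have Frobenius error at most $\eta$ with probability $0.99$.

Let $U_t$ contain the top $N$ left singular vectors of $\hat H_t$. Since $H_t$ has rank $N$, we have $\|(I-U_tU_t^\top)H_t\|\le2\eta$, and hence $\|(I-U_tU_t^\top)L_t\|\le2\eta\kappa$. Thus $S_t:=U_t^\top L_t$ is well conditioned. Using $R_t(S_tR_t)^+=S_t^{-1}$, we get
$$\hat B_{t,x}:=U_t^\top\hat H_{t,x}\,(U_{t-1}^\top\hat H_{t-1})^+\approx S_t\Phi_{A_{t,x}}S_{t-1}^{-1}. \tag{2}$$

### 6.2 Recovering the Interior

For $t_0\le t\le t_1$, the matrices $\hat B_{t,1}\hat B_{t,0}^{-1}$ and $\hat B_{t+1,0}^{-1}\hat B_{t+1,1}$ form an instance of Kronecker similarity. The hidden map is $S_t$, and the hidden pair is the one in Part 3 of the assumption. Theorem 7.1 gives
$$\hat S_t\approx\alpha_tS_t\Phi_{J_t}\mathsf T^{e_t}$$
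with $J_t$ well conditioned.

Conjugating the whole machine preserves its distribution and Assumption 6.1. It replaces $S_t$ by $S_t\mathsf T$ and flips every $e_t$, because $\mathsf T\Phi_A\mathsf T=\Phi_{\bar A}$. We may therefore assume $e_{t_0}=0$.

Suppose $e_{t-1}=0$, and put $\tilde A_{t,x}=J_t^{-1}A_{t,x}J_{t-1}$. By (2),
$$\hat S_t^{-1}\hat B_{t,x}\hat S_{t-1}\approx(\alpha_{t-1}/\alpha_t)\,\mathsf T^{e_t}\Phi_{\tilde A_{t,x}}. \tag{3}$$
The *Choi matrix* of a map $\Psi$ is $\sum_{ij}\Psi(E_{ij})\otimes E_{ij}$. For $\Phi_A$ it is $\mathrm{vec}(A)\mathrm{vec}(A)^*$, which has rank one. For $\mathsf T\Phi_A$ it is $(\bar A\otimes I)\,\mathrm{Swap}\,(A^\top\otimes I)$, all of whose singular values are at least $s_{\min}(A)^2$.

Since $\tilde A_{t,0}$ is well conditioned, the two cases can be distinguished. Of $\hat S_t$ and $\hat S_t\mathsf T$, keep the one for which the Choi matrix of (3), with $x=0$, has the smaller second singular value. This makes $e_t=0$. These choices are discrete, so errors do not accumulate as $t$ increases.

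Applying Fact 5.3 to the Choi matrices now gives
$$\hat A_{t,x}\approx\theta_{t,x}J_t^{-1}A_{t,x}J_{t-1},\qquad|\theta_{t,x}|=1,\quad t_0<t\le t_1. \tag{4}$$

### 6.3 Recovering the Ends

The columns of the tables $H_{t_0,x}$ are $L_{t_0}(v_pv_p^*)$ for $p\in\Sigma^{t_0}$. Applying $\hat S_{t_0}^{-1}U_{t_0}^\top$ and Fact 5.3 to their estimates yields every vector $y_p:=J_{t_0}^{-1}v_p$, approximately and up to its own unknown phase.

**Lemma 6.3.** *From these estimates one can compute a vector $\hat v$ and $D\times D$ matrices $\hat A_{t,x}$, $t\le t_0$, such that $\hat A_p\hat v\approx\theta(p)y_p$ for all $p\in\Sigma^{t_0}$. Here $\theta(p)$ is a phase depending on $p_1,\dots,p_h$, times a product of single-site phases.*

*Proof.* Put $Z_t=J_{t_0}^{-1}A_{t_0,0}\cdots A_{t+1,0}$ and $K_{t,x}=Z_tA_{t,x}Z_{t-1}^{-1}$. These matrices are well conditioned. We have
$$y_p=K_{t_0,p_{t_0}}\cdots K_{h+1,p_{h+1}}\,y_{p_1\cdots p_h0\cdots0}. \tag{5}$$

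We first estimate $K=K_{t,x}$ for $t>h$. Let $g_0,\dots,g_D$ be the vectors $y_{p0\cdots0}=Z_hv_p$ for $p\in\mathcal P$. Any $D$ of them form a well-conditioned matrix. So $g_0=\sum_{i\ge1}b_ig_i$, where every $|b_i|$ lies in $[\kappa^{-O(1)},\kappa^{O(1)}]$. Each $Kg_i$ is also one of the vectors $y_p$: it is obtained by changing symbol $t$ to $x$.

We thus have estimates of $\phi_ig_i$ and $\phi_i'Kg_i$, with unknown phases $\phi_i,\phi'_i$. In each family, expand vector $0$ in the basis formed by the other $D$. The terms of the two expansions are $\phi_0b_ig_i$ and $\phi_0'b_iKg_i$. The linear map sending the former to the latter is $(\phi'_0/\phi_0)K$. All the linear systems involved are well conditioned, so this procedure returns $\hat A_{t,x}\approx(\phi'_0/\phi_0)K_{t,x}$.

Let the first $h-1$ sites store the prefix as a standard basis vector, which is possible because $m^{h-1}\le D$. On reading $p_h$, let site $h$ map the basis vector of $p_1\cdots p_{h-1}$ to our estimate of $y_{p_1\cdots p_h0\cdots0}$.

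It remains to bound the error in (5). A product of consecutive matrices $K_{t,x}$ telescopes to the form $Z_tA_pZ_{t'}^{-1}$, so its norm is at most some $\kappa'=\kappa^{O(1)}$. If each factor has error at most $\xi$, expanding the product bounds its error by $\kappa'((1+\xi\kappa')^{\ell+1}-1)\le\kappa^{O(1)}\xi$. ∎

At the right end, multiply the rows of $\hat H_{t_1+1,x}$ by $(U_{t_1}^\top\hat H_{t_1})^+\hat S_{t_1}$. This approximates the functionals $X\mapsto\alpha_{t_1}u_f^*J_{t_1}XJ_{t_1}^*u_f$ for all suffixes $f$ of length $\ell+1$. Fact 5.3 gives each $J_{t_1}^*u_f$ up to phase. Lemma 6.3, applied to the reversed chain of adjoint matrices, then supplies $\hat u$ and the last $\ell+1$ sites.

### 6.4 Bounding the Total Error

We have now constructed a machine of bond dimension $D$. Removing the phases in (4) and Lemma 6.3 changes its amplitude by an admissible phase. Undoing the changes of basis $J_t$ does not change its amplitude. So in the analysis we may assume that the interior matrices approximate $A_{t,x}$, and that the two ends produce approximations of $v_p$ and $u_f$.

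Give a family of vectors $(z_p)_{p\in\Sigma^t}$ the norm $(\sum_pz_p^*Y_tz_p)^{1/2}$. In these norms:

- The family $(v_p)_{p\in\Sigma^{t_0}}$ is a unit vector.
- The map $(z_p)\mapsto(A_{t,x}z_p)$ is an isometry, because $Y_{t-1}=\sum_xA_{t,x}^*Y_tA_{t,x}$.
- The map $(z_p)\mapsto(u_f^*z_p)$ is an isometry from level $t_1$ into $\ell_2(\Sigma^n)$.

Their composition is $\psi$. By (1) and Part 2 of the assumption, $Y_t$ is well conditioned for $t_0\le t\le t_1$. So each of these at most $n$ objects is estimated with error at most $\xi=\kappa^{O(1)}\eta^{\Omega(1)}$ in the corresponding norm. The amplitude therefore has error at most $(1+\xi)^n-1$.

Normalizing the output at most doubles this error. Taking $\eta=(\varepsilon/\kappa)^C$ proves Theorem 6.2. ∎

## 7 Kronecker Similarity

**Theorem 7.1.** *Let $\kappa\ge D$, let $(M,M')$ be $\kappa$-nondegenerate, and let $S$ be well conditioned. Given $\hat B\approx B$ and $\hat B'\approx B'$, one can compute in polynomial time a map $\hat S\approx\alpha S\Phi_J\mathsf T^e$, where $|\alpha|=1$, $e\in\{0,1\}$ and $J$ is well conditioned.*

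*Proof.* **Diagonalizing.** The matrix $B$ has eigenvectors $S(q_iq_j^*)$ with eigenvalues $\lambda_i\bar\lambda_j$. The eigenvector matrix is well conditioned by Part 1 of Definition 2.5. Multiplying two eigenvalues by $\lambda_1\bar\lambda_1$ and applying Part 2 shows that they are at least $\kappa^{-3}$ apart.

The resolvent of $B$ thus has norm $\kappa^{O(1)}$ on the circles of radius $\kappa^{-3}/3$ around its eigenvalues. By contour integration, the eigenvalues and spectral projectors of $\hat B$ approximate those of $B$ in the sense of $\approx$.

**Labelling.** Every comparison below is between monomials of the type in Part 2, including comparisons of squared moduli. With tolerance $1/(2\kappa)$, each is therefore decided correctly from $\hat B$. Order the indices so that $|\lambda_1|>\dots>|\lambda_D|$.

1. Let $a=\lambda_1\bar\lambda_1$ be the eigenvalue of largest modulus.
2. The next largest modulus is attained by $\lambda_2\bar\lambda_1$ and its conjugate. Let $b$ be either one. Replacing $(S,M,M')$ by $(S\mathsf T,\bar M,\bar M')$ leaves $B$ and $B'$ unchanged, so we may assume $b=\lambda_2\bar\lambda_1$. This replacement accounts for the factor $\mathsf T^e$.
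3. Select the eigenvalues $c$ such that $c\bar b=ac'$ for some eigenvalue $c'$. For $c=\lambda_i\bar\lambda_j$ and $c'=\lambda_k\bar\lambda_l$, the equation reads
$$\lambda_1\lambda_i\bar\lambda_2\bar\lambda_j=\lambda_1\lambda_k\bar\lambda_1\bar\lambda_l .$$
It holds formally exactly when $k=i$, $j=1$ and $l=2$. So the selected eigenvalues, sorted by modulus, are $c_i=\lambda_i\bar\lambda_1$.
4. Give the label $(i,j)$ to the eigenvalue $c$ satisfying $ac=c_i\bar c_j$. This eigenvalue is $\lambda_i\bar\lambda_j$. Let $\Pi_{ij}$ be its spectral projector.

**Scaling.** A unit eigenvector for $a$ has the form $z=\beta S(q_1q_1^*)$, where $|\beta|\in[\kappa^{-O(1)},\kappa^{O(1)}]$. Write $M'q_1=\sum_i\gamma_iq_i$, so that $\gamma_i=w_i^*M'q_1$. Then
$$\Pi_{ij}B'z=\beta\gamma_i\bar\gamma_j\,S(q_iq_j^*)=\frac{\beta}{|\beta|}\,S\Phi_J(E_{ij}),$$
where $J$ has columns $|\beta|^{1/2}\gamma_iq_i$. The rows of $J^{-1}$ are $|\beta|^{-1/2}\gamma_i^{-1}w_i^*$. So $J$ is well conditioned by Parts 1 and 3. The algorithm outputs the map $E_{ij}\mapsto\hat\Pi_{ij}\hat B'\hat z$. ∎

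## 8 Smoothed Machines Satisfy the Deterministic Conditions

For a sufficiently large constant $C_0$, set
$$\ell=\Big\lceil C_0\Big(1+\log_mD+\frac{\log n}{m}\Big)\Big\rceil,\qquad\Gamma=nD\,(m/\rho)^\ell. \tag{6}$$

**Proposition 8.1.** *Let $n\ge2\ell+2$. With probability $0.98$, a $\rho$-smoothed nonsingular machine satisfies Assumption 6.1 with $\kappa=\Gamma^{O(1)}$, after its boundary vectors and sites are rescaled by positive scalars.*

### 8.1 Windows

We first analyze a single smoothed matrix. The per-singular-value loss in the next lemma depends only on $\rho$ and on the relative dimensions of the subspaces.

**Lemma 8.2.** *Let $E,F\subseteq\mathcal H$ be fixed subspaces of dimensions $k,j\ge1$. Put $\beta=\max(k,j)/N$ and $r=\lceil kj/(2500N)\rceil$. Let $A=A^\circ+\rho G$, where $\|A^\circ\|\le1$ and $G$ is Ginibre. With probability at least $1/40$, we have $\|A\|\le4$ and*
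$$\prod_{i\le r}s_i\big(P_F\Phi_A|_E\big)\ge\big(4^{-9}\rho^2\sqrt\beta\big)^r .$$

*Proof.* Write $G=(zG'+\bar zG'')/\sqrt2$. Here $G',G''$ are Ginibre, $z$ is uniform on the unit circle, and all three are independent.

Take orthonormal bases $(X_b)$ of $E$ and $(Y_a)$ of $F$. In these bases $P_F\Phi_A|_E$ has entries $T(z)_{ab}=\mathrm{tr}(Y_aAX_bA^*)$. This is a Laurent polynomial in $z$ with exponents between $-2$ and $2$. The coefficient of $z^2$ is $\rho^2W/2$, where
$$W_{ab}=\mathrm{tr}(Y_aG'X_bG''^*).$$

*The leading coefficient.* Each entry of $W$ has second moment $1/N$, so $\mu:=\mathbb E\|W\|_F^2=kj/N$. A positive semidefinite Hermitian form $q$ in complex Gaussians satisfies $\mathbb Eq^2\le2(\mathbb Eq)^2$. Applying this to $G'$ and then to $G''$ gives $\mathbb E\|W\|_F^4\le4\mu^2$. By Paley–Zygmund, $\|W\|_F^2\ge\mu/2$ with probability at least $1/16$.

Also $\|W\|\le\|G'\|\|G''\|\le25$ except with probability $2e^{-8}$. Both events hold with probability at least $1/17$. Fix such $G',G''$.

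The singular values of $W$ below $\sqrt\beta/2$ contribute at most $\min(k,j)\beta/4=\mu/4$ to $\|W\|_F^2$. Hence at least $\mu/2500$ singular values are at least $\sqrt\beta/2$. That is, $s_r(W)\ge\sqrt\beta/2$.

*Transfer to the circle.* Let $U,U'$ contain the top $r$ left and right singular vectors of $W$. Then
$$z^{2r}\det(U^*T(z)U')=\omega\prod_{i=1}^{4r}(z-\zeta_i),\qquad|\omega|\ge(\rho^2\sqrt\beta/4)^r .$$
For every $\zeta\in\mathbb C$ we have $|z-\zeta|\ge|\sin(\arg z-\arg\zeta)|$, and therefore $\mathbb E|z-\zeta|^{-1/2}\le2$. By Hölder's inequality,
$$\mathbb E\prod_i|z-\zeta_i|^{-1/(8r)}\le2 .$$
By Markov's inequality, $\prod_i|z-\zeta_i|\ge4^{-8r}$ with probability at least $1/2$.

Since $|\det(U^*TU')|\le\prod_{i\le r}s_i(T)$, the claimed product bound holds with probability at least $1/34$. Finally, $\|A\|>4$ has probability at most $e^{-8}$. ∎

Next we combine the $m$ symbols at one site. Let $o(k)=k/(N-k)$, with $o(N)=\infty$.

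**Lemma 8.3.** *Let $R$ be a fixed matrix with columns in $\mathcal H$, and suppose $s_k(R)>0$ for some $1\le k<N$. Let $A_0,\dots,A_{m-1}$ be one site of a $\rho$-smoothed nonsingular machine, and put*
$$R'=[\Phi_{A_0}R\ \cdots\ \Phi_{A_{m-1}}R].$$
*With probability at least $1-e^{-c(m-1)}$, there is $k'\le N$ such that*
$$o(k')\ge(1+c(m-1))\,o(k)\qquad\text{and}\qquad s_{k'}(R')\ge(\rho/m)^Cs_k(R).$$

*Proof.* Let the columns of $O$ be the top $k$ left singular vectors of $R$, and let $E$ be their span. Since $RR^\top\succeq s_k(R)^2OO^\top$, we may assume $R=O$. Let $K$ be the orthogonal complement of $\Phi_{A_0}E$. It has dimension $N-k$. Put
$$\delta=4^{-9}\rho^2/\sqrt{2m},\qquad a=\delta^4/(4096m).$$

*Revealing the symbols.* We build positive semidefinite operators $Q_0=0,Q_1,\dots,Q_{m-1}$ on $K$. At step $x$, let $F_x$ be spanned by the eigenvectors of $Q_{x-1}$ with eigenvalue at most $a$.

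Call $x$ *good* if $F_x=0$, or if the conclusion of Lemma 8.2 holds for $E$, $F_x$ and $A_x$. In the second case, let $r_x$ be the integer $r$ of that lemma. Let $V_x$ contain the top $r_x$ right singular vectors of $P_{F_x}\Phi_{A_x}O$, and set
$$T_x=P_K\Phi_{A_x}OV_x,\qquad Q_x=Q_{x-1}+T_xT_x^\top .$$
In every other case set $r_x=0$ and $Q_x=Q_{x-1}$.

Given the earlier symbols, each $x$ is good with probability at least $1/40$. By a Chernoff bound, at least $(m-1)/80$ symbols are good with probability at least $1-e^{-(m-1)/320}$. Assume this event.

*The potential.* We have $\dim F_x\ge N-mk$, so $\max(k,\dim F_x)\ge N/(2m)$. We also have $(aI+Q_{x-1})^{-1}\succeq P_{F_x}/(2a)$. When $r_x>0$, these give
$$\frac{\det(aI+Q_x)}{\det(aI+Q_{x-1})}=\det\big(I+T_x^\top(aI+Q_{x-1})^{-1}T_x\big)\ge\Big(\frac{\delta^2}{2a}\Big)^{r_x}.$$

Let $Q=Q_{m-1}$ and $r=\sum_xr_x$. Let $g$ be the number of eigenvalues of $Q$ above $a$. Since $Q$ has rank at most $r$ and norm at most $256m$,
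$$\Big(\frac{\delta^2}{2a}\Big)^{r}\le\det(I+Q/a)\le2^r\Big(\frac{256m}{a}\Big)^g .$$
Our choice of $a$ makes $(\delta^2/(4a))^2=256m/a>1$. Hence $g\ge r/2$.

*Growth.* Put $k'=k+g$. The operators $Q_x$ increase with $x$, so $\dim F_x\ge N-k'$ for every $x$. Each good $x$ therefore has $r_x\ge k(N-k')/(2500N)$. It follows that
$$g\ge c(m-1)\,k(N-k')/N .$$
If $k'<N$, then
$$o(k')-o(k)=\frac{Ng}{(N-k)(N-k')}\ge c(m-1)\,o(k).$$
If $k'=N$, the growth claim is immediate.

*Conditioning.* Concatenate the matrices $\Phi_{A_x}OV_x$ with $r_x>0$. Restrict the result to the top $g$ right singular vectors of its projection onto $K$. Apply Fact 5.2 with this as the second block and $\Phi_{A_0}O$ as the first. This gives
$$s_{k'}(R')\ge\frac{\rho^2\sqrt a}{48\sqrt m}\ge(\rho/m)^C. \qquad∎$$

**Lemma 8.4.** *Fix $\ell$ consecutive sites and a nonzero $X\in\mathcal H$ independent of them. Except with probability $1/(1000n)$, the matrix with columns $A_pXA_p^*$, $p\in\Sigma^\ell$, has $N$-th singular value at least $(\rho/m)^{O(\ell)}\|X\|_F$. The same holds for the columns $A_p^*XA_p$.*

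*Proof.* Start with the single column $X$ and $k=1$, and process the sites in order. A site *succeeds* if $k=N$ already, or if Lemma 8.3 supplies a new value $k'$. Whenever $k$ is left unchanged, symbol $0$ alone gives $s_k(R')\ge\rho^2s_k(R)$. So every site costs at most a factor $(\rho/m)^{O(1)}$.

The finite values of $o(k)$ lie in $[1/(N-1),N-1]$. Also $1+c(m-1)\ge m^c$ for $c\le1$. Hence $s=\lceil(2/c)\log_mN\rceil$ successes force $k=N$.

For large $C_0$, the ratio $s/\ell$ is as small as we wish. The probability of fewer than $s$ successes is then at most
$$\binom{\ell}{s}e^{-c(m-1)(\ell-s)}\le e^{-c(m-1)\ell/4}\le\frac1{1000n}.$$
The adjoint matrices, taken in reverse order, again satisfy Definition 2.2. This gives the second claim. ∎

### 8.2 Loops

**Lemma 8.5.** *For each $t$, the pair $M=A_{t,1}A_{t,0}^{-1}$, $M'=A_{t+1,0}^{-1}A_{t+1,1}$ is $(nD/\rho)^{O(1)}$-nondegenerate except with probability $1/(1000n)$.*

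*Proof.* Each failure probability below can be made smaller than $1/(4000n)$ by a polynomial choice of threshold.

*Part 1.* Fact 5.1 bounds $\|M\|$ and $\|M'\|$ by some $b=(nD/\rho)^{O(1)}$. All singular values of $A_{t,0}^{-1}$ are at least one. So $M$ has the law of $M_0+\rho G$, where $G$ is Ginibre and independent of $M_0$. Condition on $M_0$. Theorem 5.4 on the disc of radius $2b$, together with Markov's inequality, bounds all $\|w_i\|$.

*Part 2.* Take a Schur decomposition $M=U(\mathrm{diag}(\lambda)+T)U^*$, with the eigenvalues in uniformly random order. The Jacobian of this change of variables is a constant times $\prod_{i<j}|\lambda_i-\lambda_j|^2$ [HKPV09, Section 6.3].

Condition on $U$, $T$ and all eigenvalues but one. The remaining eigenvalue has density proportional to $|q(z)|^2e^{-\tau|z-z_0|^2}$, where $q$ is a polynomial and $\tau=D/\rho^2$. Expanding $q$ around $z_0$ and applying Cauchy–Schwarz gives
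$$|q(z)|^2e^{-\tau|z-z_0|^2}\le\frac\tau\pi\int_{\mathbb C}|q(y)|^2e^{-\tau|y-z_0|^2}\,dy .$$
So this conditional density is at most $\tau/\pi$. Consequently any $j$ of the eigenvalues have joint density at most $(\tau/\pi)^j$.

The difference of two formally distinct monomials involves at most eight eigenvalues. Up to renaming variables, its real or imaginary part is one of finitely many nonzero real quartics. By the Remez inequality, the set where it has modulus at most $\gamma$, within the polydisc of radius $b$, has volume $O(b^{16}\gamma^{1/4})$. A union bound over at most $D^8$ pairs proves Part 2.

*Part 3.* The matrix $M'$ is independent of $M$. Given $M$, the number $w_i^*M'q_j$ is a complex Gaussian with variance $\rho^2\|w_i^*A_{t+1,0}^{-1}\|^2/D\ge\rho^2/D$. Its modulus is below $\gamma$ with probability at most $D\gamma^2/\rho^2$. A union bound finishes the proof. ∎

### 8.3 Frames

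Let $\Lambda_t=1+\sum_x\|A_{t,x}\|$. These variables are independent and have mean at most $3m$. By Markov's inequality, with probability $0.999$,
$$\prod_{t\in I}\Lambda_t\le1000n(3m)^{\ell+1}=\Gamma^{O(1)}\quad\text{for every interval $I$ of at most $\ell+1$ sites.} \tag{7}$$

**Lemma 8.6.** *Let $\|v\|=1$. Outside an event of probability $0.005$, if (7) holds then any $D$ of the vectors $v_p$, $p\in\mathcal P$, form a matrix with singular values in $[\Gamma^{-O(1)},\Gamma^{O(1)}]$.*

*Proof.* The upper bound follows from (7). For $t<h$, let $V_t$ have columns $v_p$, $p\in\Sigma^t$. We first show that $s_{\min}(V_{h-1})\ge\Gamma^{-O(1)}$.

Condition on the sites before $t$. Let $O$ be an orthonormal basis for the range of $V_{t-1}$, which has dimension $q=m^{t-1}$. Let $W_t$ be the projection of $[A_{t,x}O]_{x\ne0}$ onto the orthogonal complement of the range of $A_{t,0}O$. By Fact 5.2,
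$$s_{\min}(V_t)\ge s_{\min}(V_{t-1})\cdot\frac{\rho\,s_{\min}(W_t)}{3\sqrt m\,\Lambda_t}.$$
The matrix $W_t$ has size $(D-q)\times(m-1)q$. It is a fixed matrix of norm at most $\sqrt m$, plus independent $\mathcal{CN}(0,\rho^2/D)$ entries.

Suppose $m^t\le D/4$. Then $\|W_t\|\le4\sqrt m$ except with probability $e^{-25D}$. For a fixed unit vector $y$ and $\epsilon\le\rho/4$, bounding the Gaussian density gives
$$\Pr[\|W_ty\|\le2\epsilon]\le(4\epsilon/\rho)^{3D/2}.$$
The unit sphere has an $\epsilon/(4\sqrt m)$-net of size at most $(12\sqrt m/\epsilon)^{D/2}$. Therefore
$$\Pr[s_{\min}(W_t)\le\epsilon]\le(768\sqrt m\,\epsilon^2/\rho^3)^{D/2}+e^{-25D}.$$
For $\epsilon=(\rho/m)^C$, the sum of these probabilities over all such $t$ is below $0.001$.

At most two values of $t$ satisfy $D/4<m^t\le D$, and for them we use Fact 5.1. Multiplying the bounds over $t$ and using (7) gives $\tau:=s_{\min}(V_{h-1})\ge\Gamma^{-O(1)}$.

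Now take $D$ words of $\mathcal P$. Those ending in $0$ give a block of columns of $A_{h,0}V_{h-1}$, whose least singular value is at least $\rho\tau$. The other columns are jointly Gaussian given $V_{h-1}$. Since $V_{h-1}^*V_{h-1}\succeq\tau^2I$, they can be written as a matrix of independent $\mathcal{CN}(0,\rho^2\tau^2/D)$ entries plus an independent matrix.

Project these columns onto the orthogonal complement of the first block and apply Facts 5.1 and 5.2. A union bound over the $D+1$ choices of words completes the proof. ∎

### 8.4 Proof of Proposition 8.1

The following hold simultaneously with probability at least $0.98$:

- the bound (7);
- Lemma 8.4 for every window, in both directions, with $X=X_{t-\ell}$ or $X=Y_{t+\ell}$;
- Lemma 8.5 at every bond, and Lemma 8.6 at both ends;
- $\|A_{t,x}^{-1}\|\le\Gamma^{O(1)}$ for all $t,x$, by Fact 5.1.

In the second item, $X_{t-\ell}$ and $Y_{t+\ell}$ are independent of their windows. They are nonzero because every $A_{t,0}$ is invertible. By (1), $X_t\succ0$ for $t\ge\ell$, so $\psi\ne0$.

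Rescale $v$ and the sites so that $\mathrm{tr}X_t=1$ for all $t$. Before rescaling, $\mathrm{tr}X_t/\mathrm{tr}X_{t-1}$ lies in $[\rho^2,\Lambda_t^2]$. By (7), a product of at most $\ell+1$ consecutive matrices therefore changes by a factor in $[\Gamma^{-O(1)},\Gamma^{O(1)}]$. Then rescale $u$ so that $\|\psi\|_2=1$.

Part 1 of Assumption 6.1 now follows from (7) and the bounds on the inverses. Part 3 is unaffected by rescaling.

For $t\ge\ell$, Lemma 8.4 and (1) give
$$\Gamma^{-O(1)}\le s_N(R_t)\le\|R_t\|\le1,\qquad\lambda_{\min}(X_t)\ge\Gamma^{-O(1)}.$$
Since $\mathrm{tr}(X_tY_t)=1$, we get $1\le\mathrm{tr}Y_t\le\Gamma^{O(1)}$ for $t\ge\ell$. Applying Lemma 8.4 and (1) to $L_t$ proves Part 2.

Finally, $\|v\|=1$ and $\|u\|^2=\mathrm{tr}Y_n\in[1,\Gamma^{O(1)}]$. So Lemma 8.6 gives Part 4. ∎

## 9 Putting Everything Together: Learning Smoothed Machines

Let $\ell$ be as in (6), and assume $n\ge2\ell+2$. The algorithm is given $n,m,D,\rho$ and $\varepsilon\in(0,1)$. Probabilities are over the smoothing and the samples.

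**Theorem 9.1.** *There is an algorithm that, given samples from a $\rho$-smoothed nonsingular Born machine with amplitude $\psi$, uses*
$$\mathrm{poly}(n,m,D,1/\varepsilon)\cdot(1/\rho)^{O(1+\log_mD+(\log n)/m)}$$
*samples and time, and outputs a Born machine of bond dimension $D$. With probability at least $0.95$, its amplitude satisfies $d(\hat\psi,\psi/\|\psi\|_2)\le\varepsilon$. In particular, the two distributions are within total variation distance $\varepsilon$.*

*Proof.* Combine Proposition 8.1 with Theorem 6.2. Since $m^\ell=\mathrm{poly}(n,m,D)$, we have $\Gamma=\mathrm{poly}(n,m,D)\,\rho^{-\ell}$. ∎

For constant $\rho$ this bound is polynomial for every $m\ge2$, which proves Theorem 1.1.

**Corollary 9.2.** *For a $\rho$-fully-smoothed machine with arbitrary base matrices, the same conclusion holds with probability at least $0.9$, using*
$$\mathrm{poly}(1/\varepsilon)\cdot(nmD/\rho)^{O(1+\log_mD+(\log n)/m)}$$
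*samples and time.*

*Proof.* Put $\rho'=\rho/\sqrt{100nD^3}$. For $x\ne0$, split the noise as
$$\rho G_{t,x}=\sqrt{\rho^2-\rho'^2}\,G'_{t,x}+\rho'G''_{t,x},$$
with independent Ginibre matrices, and absorb the first term into the base matrix. Treat $A_{t,0}$ itself as a base matrix.

By Fact 5.1, with probability $0.98$ every $A_{t,0}$ has least singular value at least $\rho'$, and all the new base matrices have norm at most $b=4+\sqrt{\log(100nm)}$. Condition on them and divide every matrix by $b$. The distribution is unchanged, and the machine is now $(\rho'/b)$-smoothed nonsingular. Apply Theorem 9.1. ∎

The exponent is constant when $m\ge D^{\Omega(1)}+\Omega(\log n)$, and it is $O(\log(nD))$ for every $m$. This proves Theorem 1.2.
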